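\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Implicit Bias via Non-Commuting Measurements:\\ Stochastic Gradient Flow Minimizes Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An over-parameterized matrix factorization trained from a small initialization tends to produce a matrix of low rank. The optimization problem behind this \emph{implicit bias} has been identified only in special cases. For commuting measurement matrices it is nuclear norm minimization. We consider the generic, non-commuting case and prove that stochastic gradient flow minimizes the rank itself. The result holds for almost every choice of $m\ge d_1+d_2-1$ measurement matrices of size $d_1\times d_2$, for every label vector, and for arbitrarily weak noise. As the initialization vanishes, the first matrix on the trajectory that meets a given loss tolerance has the least rank compatible with that tolerance. In particular, a matrix of rank $r$ is recovered from $r(d_1+d_2-r)+1$ generic measurements, without a regularizer or knowledge of $r$. For Gaussian measurements we also show that the noise-free loss has no spurious local minima once the factorization has $m+C\sqrt m$ degrees of freedom.
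\end{abstract}

\section{Introduction}

A model with more parameters than data can fit its training set in many ways, and the training algorithm chooses among them. Matrix sensing is the best studied instance of this choice. One observes $y_i=\langle A_i,X^\star\rangle$ for $i\le m$, writes the unknown as $X=UV^\top$ with no constraint on its rank, and minimizes the squared loss from small factors. Which solution is obtained?

Gunasekar et al.\ \cite{gunasekar} conjectured that gradient flow selects the solution of least nuclear norm, and proved this for commuting measurements, assuming convergence to zero loss. Arora et al.\ \cite{arora} extended the commuting case to deep factorizations. Chu et al.\ \cite{chu}, whose paper is our starting point, proved convergence and nuclear norm minimization for non-linear spectral networks when the measurements share their singular vectors. They name non-commuting measurements and rank minimization as directions for further study.

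For non-commuting measurements, recovery from small initialization is known under a restricted isometry property \cite{lmz,ss,ssx}. In that regime the solutions of least rank and of least nuclear norm coincide, so these results do not distinguish the two principles. Outside it, the nuclear norm conjecture is false. Razin and Cohen \cite{razin} gave examples in which every norm diverges, and proposed rank minimization as the correct description. Li, Luo and Lyu \cite{lll} showed, under assumptions on the trajectory, that gradient flow follows a greedy procedure that adds one rank at a time. That procedure is a heuristic: it has no way to leave a poor local minimum except by increasing the rank. See \cite{survey} for a recent survey.

Gradient noise has its own bias. Near the set of exact fits, weak label noise reduces the trace of the Hessian \cite{blanc,lwa}, which under restricted isometry again leads to the nuclear norm \cite{gatmiry}; see also \cite{labelnoise}. Pesme, Pillaud-Vivien and Flammarion \cite{pesme} studied diagonal networks under noise whose variance is proportional to the loss, and we use their noise covariance. Two works are closest to ours. Varre, Sagitova and Flammarion \cite{varre} showed that noise in linear networks promotes rank deficiency and makes singular values repel. Wang and Jacot \cite{wangjacot} showed that stochastic gradient descent with weight decay can jump to a lower rank but cannot jump back. Neither identifies the output as a global solution of the rank minimization problem.

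We prove such an identification. Run stochastic gradient flow from an initialization of size $\varepsilon$, and stop when the loss $\ell$ first reaches a tolerance $\delta$. For all but finitely many feasible $\delta$, Theorem~\ref{thm:main} shows that, with probability at least $1-\varepsilon^c$, the output is within $\varepsilon^c$ of a matrix of rank
\[
\min\{\rank X:\ \ell(X)\le\delta\}.
\]
The labels are arbitrary. There is no isometry assumption, and no assumption on the landscape or the trajectory. The two conditions on the measurements hold almost everywhere. Letting $\delta\to0$ gives exact rank minimization, and for almost every label vector no stopping is needed. Recovery of a rank-$r$ matrix then takes one measurement more than its number of degrees of freedom. For comparison, nuclear norm minimization needs about three times that number of Gaussian measurements for square matrices of low rank \cite{dgm}.

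Non-commutativity is what makes the proof work. It was observed in \cite{gunasekar}, as an obstacle, that commutators of the measurements let a controlled flow leave the manifold used in the commuting analysis. We use this freedom twice. First, noise can carry the flow between any two matrices of rank $k$ without appreciably raising its rank. Second, noise keeps the $(k+1)$-st singular value far below the $k$-th while both are small. The flow therefore has time to find a good matrix of rank $k$, if one exists, before the next singular value appears. For the second point we adapt the entropy method for Lyapunov exponents \cite{furstenberg,ledrappier,baxendale}, applied on circles of flags as in \cite{lessa}. Passing from an exponent to a small-power Lyapunov function is a device familiar from stochastic persistence \cite{benaim}.

Our second result concerns Gaussian measurements without noise. Theorem~\ref{thm:gauss} shows that spurious local minima are absent at width $k$ once $k(d_1+d_2-k)\ge m+C\sqrt m$. General guarantees for factorized problems ask for $k$ of order $\sqrt m$ \cite{bvb,dulee}. Ours needs only $k$ of order $m/(d_1+d_2)$, with the optimal leading constant. The idea of restricting the Hessian to the kernel of a Gaussian Jacobian appears in the work of Montanari and Subag \cite{ms} on random polynomial systems.

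The scope of the main theorem should be kept in mind. It concerns the two-factor model, in continuous time, with noise in the Stratonovich sense. The exponent $c$ depends on the instance and is not quantified. Since rank minimization is NP-hard \cite{rfp}, we make no claim of efficiency.

\section{Matrix Sensing by Stochastic Gradient Flow}

\subsection{Matrix sensing}

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. Put $N=d_1+d_2$ and $d_*=\min\{d_1,d_2\}$. The matrices of rank $j$ in $\R^{d_1\times d_2}$ form a manifold $\mathcal M_j$ of dimension $n_j=j(N-j)$. Its tangent space at $X$ is $\T_X=\{BX+XB'\}$, where $B,B'$ range over square matrices.

Given $A_1,\dots,A_m\in\R^{d_1\times d_2}$ and $y\in\R^m$, let
\[
\A(X)=(\langle A_i,X\rangle)_{i\le m},\qquad
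\ell(X)=\tfrac12|\A(X)-y|^2,\qquad
\ell_j=\inf_{\rank X\le j}\ell(X).
\]
Define the $N\times N$ matrices
\[
P_i=\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},\qquad
J=\begin{pmatrix}I_{d_1}&0\\0&-I_{d_2}\end{pmatrix}.
\]
Let $G$ be the identity component of the group $\{g:g^\top Jg=J\}$. Since $P_iJ+JP_i=0$, each $P_i$ lies in its Lie algebra $\mathfrak{so}(d_1,d_2)$. We assume the following.
\begin{itemize}
\item[(A1)] The matrices $P_1,\dots,P_m$ generate $\mathfrak{so}(d_1,d_2)$ as a Lie algebra.
\item[(A2)] If $X\ne0$ and $\A(X)=0$, then $\A(\T_X)=\R^m$.
\end{itemize}
For the aligned measurements of \cite{chu} the $P_i$ commute, so (A1) describes the opposite extreme. Condition (A2) will prevent the escape to infinity seen in \cite{razin}.

\begin{lemma}\label{lem:generic}
Condition (A2) holds for Lebesgue almost every $\A$. If $m\ge N-1$, so does (A1).
\end{lemma}
\begin{proof}
For $j\ge1$ and $X\in\mathcal M_j$, the map $(\A,X)\mapsto\A(X)$ is a submersion. By parametric transversality, $0$ is a regular value of $\A|_{\mathcal M_j}$ for almost every $\A$. This is (A2).

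Condition (A1) is Zariski open, so one example suffices. The matrices $L_{ab}=(e_ae_b^\top-e_be_a^\top)J$ span $\mathfrak{so}(d_1,d_2)$, and $[L_{ab},L_{bc}]=\pm L_{ac}$ for distinct $a,b,c$. Let the $A_i$ include the matrix units indexed by a spanning tree of the complete bipartite graph on rows and columns. The corresponding $P_i$ are the $\pm L_{ab}$ on the edges of the tree. Brackets along paths give all other $L_{ab}$.
\end{proof}

\subsection{Reparameterization by two factors}

We parameterize the unknown by
\[
\theta=\begin{pmatrix}U\\V\end{pmatrix}\in\R^{N\times d},\qquad X(\theta)=UV^\top .
\]
In the terminology of \cite{chu}, this is one spectral neuron with identity activation and fixed output weight. Splitting $\theta$ along its top $k$ right singular vectors gives
\begin{equation}\label{eq:sv}
\sigma_{k+1}(X(\theta))\le\sigma_{k+1}(\theta)^2 .
\end{equation}
Training starts at $\varepsilon\bar\theta$, where $\bar\theta$ is fixed and its blocks $\bar U,\bar V$ satisfy
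\begin{itemize}
\item[(A3)] $\bar U^\top u+\bar V^\top v\ne0$ whenever $|u|=|v|=1$.
\end{itemize}
This holds almost surely for a Gaussian initialization of width $d\ge N$. It also holds if $\bar U$ has full row rank and $\bar V=0$, which is the initialization of \cite{chu} when $d_1\le d_2$.

Call a subspace $E\subset\R^N$ \emph{isotropic} if $JE\perp E$. The range of $\theta$ is isotropic exactly when $U^\top U=V^\top V$. Condition (A3) says that $\bar\theta^\top$ is injective on every isotropic subspace.

\begin{lemma}\label{lem:group}
(i) The orthonormal bases of isotropic subspaces are the systems $(u_i,v_i)/\sqrt2$ with $(u_i)$ and $(v_i)$ orthonormal. The group $O(d_1)\times O(d_2)$ acts transitively on such systems of length $j$, and so does $SO(d_1)\times SO(d_2)\subset G$ if $j<d_*$.

(ii) If $E$ is isotropic, every $S\in GL(E)$ with $\det S>0$ extends to an element $\widehat S\in G$.

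(iii) If $g\in G$, then $\|g^{-1}\|=\|g\|$, and the top $d_*$ right singular vectors of $g$ can be chosen to span an isotropic subspace. Under (A3), $\|g\|\le C\|g\bar\theta\|$ with $C$ independent of $g$.
\end{lemma}
\begin{proof}
For (i), add and subtract the relations $x_i^\top x_l=\delta_{il}$ and $x_i^\top Jx_l=0$. For (ii), let $\widehat S$ act by $S$ on $E$, by $JS^{-\top}J$ on $JE$, and by the identity on $(E\oplus JE)^\perp$. This preserves $J$ and can be deformed to the identity.

For (iii), note that $g^{-1}=Jg^\top J$. Hence $\log(g^\top g)$ anticommutes with $J$, so its diagonal blocks vanish. The singular pairs $(u_i,v_i)$ of its off-diagonal block give the top eigenvectors $x_i=(u_i,v_i)/\sqrt2$. Finally, $\|g\bar\theta\|\ge\|g\|\,|\bar\theta^\top x_1|$, and the last factor is bounded below by (A3) and compactness.
\end{proof}

\subsection{Training dynamics and stochastic gradient flow}

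Let $\lambda(\theta)=\A(X(\theta))-y$ be the residual and $L=|\lambda|^2/2$ the loss. Then $\nabla L=\sum_i\lambda_iP_i\theta$. Perturbing the labels in gradient flow by white noise of amplitude $\rho$ gives the Stratonovich equation
\begin{equation}\label{eq:sgf}
d\theta_t=-\nabla L(\theta_t)\,dt+\rho(\theta_t)\sum_{i=1}^mP_i\theta_t\circ dB^i_t,
\qquad\theta_0=\varepsilon\bar\theta,
\end{equation}
where the $B^i$ are independent Brownian motions. Noise enters only along the gradients of the $m$ measurements. Writing $Y_i$ for differentiation along $\theta\mapsto P_i\theta$, the generator is
\begin{equation}\label{eq:gen}
\mathcal L=\sum_i\Big(-\lambda_i+\tfrac14Y_i(\rho^2)\Big)Y_i+\tfrac12\rho^2\sum_iY_i^2 .
\end{equation}
Like gradient flow, \eqref{eq:sgf} moves $\theta$ by left multiplication with elements of $G$. It therefore conserves $\theta^\top J\theta=U^\top U-V^\top V$.

The main example is
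\begin{equation}\label{eq:rho}
\rho^2=\frac{\eta\,L(\theta)}{1+\|\theta\|_F^2}.
\end{equation}
Here the factor $L$ models sampling noise as in \cite{pesme}. The factor $\eta/(1+\|\theta\|_F^2)$ is a step size scaled to the local smoothness of the quartic loss. More generally, call $\rho$ \emph{admissible} if it is smooth and positive on $\{L>0\}$ and satisfies \eqref{eq:rho} outside a bounded set, with $0<\eta\le\eta_0$. The constant $\eta_0=\eta_0(\A,d)>0$ is fixed in Lemma~\ref{lem:diffusion}. Thus label noise of any constant amplitude is allowed on any bounded region.

\section{Analysis for Non-Commuting Measurements}

We begin with the behavior of the loss for large parameters.

\begin{lemma}\label{lem:infinity}
Assume (A2).

(i) There is $c_0=c_0(\A,d)>0$ with the following property. For every $y$ and $B$ there is $R_0$ such that
\[
\|\nabla L(\theta)\|_F\ge c_0\|\theta\|_F\,|\lambda(\theta)|
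\quad\text{if }\|\theta\|_F\ge R_0\text{ and }\|\theta^\top J\theta\|\le B.
\]

(ii) If $\rank X_n\le j$ and $\ell(X_n)\to0$, then $\mathcal S_j=\{X:\rank X\le j,\ \A(X)=y\}$ is nonempty and $\dist(X_n,\mathcal S_j)\to0$.
\end{lemma}
\begin{proof}
(i) Consider the compact set of pairs $(\theta,\mu)$ with $\|\theta\|_F=|\mu|=1$, $\theta^\top J\theta=0$, and $\A(X(\theta))=t\mu$ for some $t\ge0$. We claim that $\sum_i\mu_iP_i\theta\ne0$ on this set. Its inner product with $\theta$ is $2t$, so it could vanish only if $t=0$. Vanishing means that $\A^*(\mu)V=0$ and $U^\top\A^*(\mu)=0$, so that $\mu\perp\A(\T_X)$ for $X=X(\theta)$. But $X\neq0$ because $U^\top U=V^\top V\ne0$. This contradicts (A2).

Let $2c_0$ be the minimum of $\|\sum_i\mu_iP_i\theta\|_F$ on this set. If $\|\theta\|_F\to\infty$ with $\theta^\top J\theta$ bounded and $\lambda\neq 0$, every limit point of $(\theta/\|\theta\|_F,\lambda/|\lambda|)$ belongs to the set. This proves (i).

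(ii) The claim is clear along bounded subsequences. If $\|X_n\|\to\infty$, write $X_n=X(\theta_n)$ with width $j$ and $\theta_n^\top J\theta_n=0$, and run noise-free gradient flow from $\theta_n$. Wherever (i) applies,
\begin{equation}\label{eq:length}
-\frac{d}{dt}|\lambda|=\frac{\|\nabla L\|_F^2}{|\lambda|}\ge c_0\|\theta\|_F\|\dot\theta\|_F\ge c_0^2\|\theta\|_F^2|\lambda| .
\end{equation}
So while $\|\theta\|_F\ge\|\theta_n\|_F/2$, the path has length at most $2|\lambda(\theta_n)|/(c_0\|\theta_n\|_F)$. For large $n$ it never leaves this region, and it converges to an exact fit. The product moves by $O(|\lambda(\theta_n)|)$.
\end{proof}

From now until Theorem~\ref{thm:main}, assume (A1)--(A3) and fix an admissible $\rho$, labels $y$, a rank $1\le k\le d_*$ and a tolerance $\delta$ with
\begin{equation}\label{eq:delta}
\ell_k<\delta<\ell_{k-1}.
\end{equation}
Let $\tau$ be the first time at which $L\le\delta$. Unless stated otherwise, constants $c,C>0$ may depend on these data, but not on $\varepsilon$. Put $\mathcal B=\{\theta:\|\theta^\top J\theta\|\le1\}$. This set is $G$-invariant and contains $\varepsilon\bar\theta$ for small $\varepsilon$.

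It is convenient to change the clock by $ds=|\lambda|\,dt$. This does not change the path up to $\tau$, and if $\tau$ is finite in the new clock, it is finite in the old one. The generator becomes
\[
\frac{\mathcal L}{|\lambda|}=\sum_ib_iY_i+\tfrac12a^2\sum_iY_i^2,\qquad
b_i=\frac{-\lambda_i+\frac14Y_i(\rho^2)}{|\lambda|},\qquad a^2=\frac{\rho^2}{|\lambda|}.
\]
For large $\theta$ we have $|\lambda|\le C\|\theta\|_F^2$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:coef}
\rho^2\le\eta|\lambda|^2/\|\theta\|_F^2\le C\eta|\lambda|,\qquad|Y_i(\rho^2)|\le C\eta|\lambda|,
\end{equation}
where $C$ depends only on $\A$. Hence $a$ and $b$ are bounded on $\{L\ge\delta/2\}$. We modify them on $\{L<\delta\}$ so that they are smooth and bounded everywhere, with $a>0$. The process started at any $\theta$ is then $\theta_s=\Phi_s\theta$, where $\Phi_s\in G$ solves the It\^o equation
\begin{equation}\label{eq:cocycle}
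d\Phi_s=\sum_i\Big(b_iP_i+\tfrac12a^2P_i^2\Big)\Phi_s\,ds+a\sum_iP_i\Phi_s\,dW^i_s,\qquad\Phi_0=I,
\end{equation}
with $a,b$ evaluated at $\Phi_s\theta$. We write $\PP_\theta$ and $\E_\theta$ for its law and expectation. The size of the parameters will be measured by
\[
F(\theta)=1+\|\theta\|_F^2+|\lambda(\theta)|,
\]
which is comparable to $1+\|\theta\|_F^2$.

\begin{lemma}\label{lem:diffusion}
If $\eta_0(\A,d)$ is small enough, the following hold.

(i) For every $q>0$, $\E_\theta\sup_{s\le T}\|\Phi_s\|^q\le C_qe^{C_qT}$ uniformly in $\theta$. On bounded time intervals, the path $\Phi$ depends continuously on $\theta$ in probability.

(ii) For $s>0$, the law of $\Phi_s$ has a continuous density with respect to Haar measure, and this density is positive on an open dense subset of $G$.

(iii) For $\theta\in\mathcal B$, $\ \E_\theta[F(\theta_s);\,s<\tau]\le e^{-cs}F(\theta)+C$.
\end{lemma}
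\begin{proof}
Part (i) consists of the standard estimates for equations with locally Lipschitz coefficients of linear growth.

By (A1) and $a>0$, the noise vector fields of \eqref{eq:cocycle} and their brackets span every tangent space of $G$. H\"ormander's theorem \cite{hormander} therefore gives a smooth density. By the support theorem \cite{sv}, its support is the closure of the set of endpoints of the associated control system. The Stratonovich drift lies in the span of the noise fields, so the controls can realize any equation $\dot g=\sum_iu_i(s)P_ig$. These reach all of $G$ in any positive time, by (A1) and Chow's theorem. This proves (ii).

For (iii), let $\theta\in\mathcal B$ be large with $L\ge\delta$. By Lemma~\ref{lem:infinity},
\[
-\langle\nabla L,\nabla F\rangle=-4\langle\lambda,\lambda+y\rangle-\frac{\|\nabla L\|_F^2}{|\lambda|}
\le|\lambda|\big(4|y|-c_0^2\|\theta\|_F^2\big).
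\]
Also $|Y_iF|\le C\|\theta\|_F^2$ and $|Y_i^2F|\le C\|\theta\|_F^4/|\lambda|$. By \eqref{eq:coef}, the remaining terms of $\mathcal LF$ are at most $C\eta|\lambda|\|\theta\|_F^2$, with $C$ depending only on $\A$. Choose $\eta_0$ so that $C\eta_0\le c_0^2/2$. Then $\mathcal LF/|\lambda|\le C-cF$ on $\mathcal B\cap\{L\ge\delta\}$. Dynkin's formula for $e^{cs}F(\theta_s)$, stopped at $\tau$, gives (iii).
\end{proof}

The next lemma shows that the tolerance can be reached from any balanced state of rank $k$, and that training does stop.

\begin{lemma}\label{lem:reach}
(i) If $k<d_*$ and $\range\theta$ is isotropic of dimension $k$, then $\PP_\theta(L(\theta_s)<\delta)>0$ for all $s>0$.

(ii) For all small $\varepsilon$, the process started at $\varepsilon\bar\theta$ has $\tau<\infty$ almost surely.
\end{lemma}
\begin{proof}
By \eqref{eq:delta} there is a matrix $X'$ of rank $k$ with $\ell(X')<\delta$. Let $X'=Q_1\Sigma Q_2^\top$ be its compact singular value decomposition, and let $E$ be the isotropic range of $Q=\binom{Q_1}{Q_2}$. Any parameter with range $E$ has the form $QH$ with $H\in\R^{k\times d}$ of rank $k$. Let $S$ act on $E$ by the matrix $\Sigma^{1/2}(HH^\top)^{-1/2}$ in the basis $Q$. Then $X(\widehat SQH)=X'$.

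For (i), first rotate $\range\theta$ onto $E$ by Lemma~\ref{lem:group}(i), and then apply $\widehat S$. Thus the open set $\{g\in G:L(g\theta)<\delta\}$ is nonempty, and Lemma~\ref{lem:diffusion}(ii) applies.

For (ii), let $\Pi$ be the orthogonal projection onto $E$. By (A3), $\Pi\bar\theta$ has range $E$. Choose $S$ as above for this parameter. Since $\varepsilon\,\widehat{S/\varepsilon}\to S\Pi$, the open set $\{g:L(\varepsilon g\bar\theta)<\delta\}$ is nonempty for small $\varepsilon$. Fix such an $\varepsilon$. By Lemma~\ref{lem:group}(iii), each set $\{g:F(\varepsilon g\bar\theta)\le R\}$ is compact. On it, the probability of having $L<\delta$ one time unit later is positive and lower semicontinuous, hence bounded below. By Lemma~\ref{lem:diffusion}(iii) and Fatou's lemma, $\liminf_nF(\theta_n)<\infty$ almost surely on $\{\tau=\infty\}$. The conditional Borel--Cantelli lemma now shows that this event is null.
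\end{proof}

It remains to show that the $(k+1)$-st singular value stays small until time $\tau$. This is trivial for $k=d_*$, so in the next three lemmas we take $k<d_*$.

Let $\mathcal F$ be the compact space of flags $\xi=(\xi_{k-1}\subset\xi_k\subset\xi_{k+1})$ of isotropic subspaces, indexed by dimension. Write $|g|_E$ for the factor by which $g$ expands volume in a subspace $E$, with $|g|_{\{0\}}=1$. Define
\[
w(g,\xi)=\frac{|g|_{\xi_{k-1}}\,|g|_{\xi_{k+1}}}{|g|_{\xi_k}^2}.
\]
The subspaces between $\xi_{k-1}$ and $\xi_{k+1}$ form a circle, the projective line of $\xi_{k+1}/\xi_{k-1}$. The element $g$ maps it to the corresponding circle for $g\xi$, and $w(g,\xi)$ is the absolute derivative of this map at $\xi_k$. In particular,
\begin{equation}\label{eq:w}
w(hg,\xi)=w(h,g\xi)\,w(g,\xi),\qquad\|g\|^{-2}\le w(g,\xi)\le\|g\|^2 .
\end{equation}

The central step is to prove that $w$ decays while the rank is below $k$. Let
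\[
\mathcal Z=\{(\theta,\xi):\xi\in\mathcal F,\ \range\theta\subset\xi_{k-1}\}.
\]
This set is closed and $G$-invariant. On it we have $\theta\in\mathcal B$ and $L\ge\ell_{k-1}>\delta$, so $\tau=\infty$.

\begin{lemma}\label{lem:gap}
For every $R$, as $n\to\infty$,
\[
\sup\big\{\E_\theta\log w(\Phi_n,\xi):(\theta,\xi)\in\mathcal Z,\ F(\theta)\le R\big\}\longrightarrow-\infty .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:diffusion}(i), $z_n=(\Phi_n\theta,\Phi_n\xi)$ is a Feller chain on $\mathcal Z$, and $u(\theta,\xi)=\E_\theta\log w(\Phi_1,\xi)$ is bounded and continuous. By \eqref{eq:w},
\[
\E_\theta\log w(\Phi_n,\xi)=\sum_{i<n}\E\,u(z_i).
\]
Suppose the lemma fails. Then these sums are bounded below along a sequence of times $n\to\infty$ and starting points with $F\le R$. The corresponding averaged laws of $z_0,\dots,z_{n-1}$ are tight by Lemma~\ref{lem:diffusion}(iii). A limit point $\pi$ is a stationary probability measure with $\int u\,d\pi\ge0$. We show that this is impossible.

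Write $z=(\beta,\zeta)$, where $\beta=(\theta,\xi_{k-1},\xi_{k+1})$ and $\zeta=\xi_k$ ranges over a circle $C_\beta$ with normalized arc length. Apply Lemma~\ref{lem:group}(ii) to maps of $\xi_{k+1}$ that fix $\xi_{k-1}$ pointwise. These maps also fix $\theta$. So the stabilizer of $\beta$ in $G$ contains a copy of $SL_2(\R)$ acting on $C_\beta$ in the usual way. Start the chain from $\pi$, and write $z_0=(\beta,\zeta)$ and $\Phi=\Phi_1$. The law of $\Phi$ given $z_0$ depends only on $\theta$. Hence $\Phi$ and $\zeta$ are independent given $\beta$.

\emph{Step 1: the conditional laws $\pi_\beta$ of $\zeta$ given $\beta$ have densities.}
Condition on $z_0$, and let $h$ be an independent uniform rotation in this copy of $SL_2(\R)$. The density of $\Phi$ is continuous, so the density of $\Phi h$ is positive wherever that of $\Phi$ is. Moreover $\Phi h\beta=\Phi\beta$, and given $\Phi$, the point $\Phi h\zeta$ has a density on $C_{\Phi\beta}$. It follows that the law of $\Phi\zeta$ given $(z_0,\Phi\beta)$ has a density. The law given $\Phi\beta$ alone is a mixture of these laws, and by stationarity it is $\pi_{\Phi\beta}$. We may therefore choose a measurable $f$ such that $f(\beta,\cdot)$ is a probability density for every $\beta$ and defines a version of $\pi_\beta$.

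\emph{Step 2: an entropy inequality.}
Consider the almost surely positive variable
\[
\Lambda=\frac{f(z_1)\,w(\Phi,\xi)}{f(z_0)}.
\]
By conditional independence and a change of variables on the circle,
\[
\E[\Lambda\mid\beta,\Phi]=\int_{\{f(\beta,\cdot)>0\}}f(\Phi\beta,\Phi\zeta)\,w(\Phi,\xi)\,d\zeta\le1 .
\]
Thus $(\log\Lambda)^+$ is integrable. Since $\log w$ is integrable, $\log f(z_1)-\log f(z_0)$ also has an integrable positive part. This difference has mean zero. Indeed, its two terms have the same law, so the mean is zero after truncating both to $[-M,M]$. The positive and negative parts of the truncated difference then converge monotonically as $M\to\infty$. Consequently,
\[
0\le\int u\,d\pi=\E\log\Lambda\le\log\E\Lambda\le0 .
\]
Equality in Jensen's inequality forces $\Lambda=1$ almost surely. In other words,
\begin{equation}\label{eq:equiv}
\Phi_*\pi_\beta=\pi_{\Phi\beta}\qquad\text{almost surely.}
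\end{equation}

\emph{Step 3: the contradiction.}
Fix a $\beta$ for which \eqref{eq:equiv} holds for almost every $\Phi$. By Lemma~\ref{lem:diffusion}(ii), it holds for Haar almost every element of an open dense set $O\subset G$. Let $h$ be the element $\diag(2,1/2)$ of the stabilizer of $\beta$. The set $O\cap Oh^{-1}$ is open and nonempty, so there is $g$ such that \eqref{eq:equiv} holds for both $g$ and $gh$. Since $gh\beta=g\beta$, we obtain $h_*\pi_\beta=\pi_\beta$. But the iterates of $h$ send all points of the circle except one to a single limit. Hence $h$ preserves no probability measure with a density, contradicting Step 1.
\end{proof}

We now relate $w$ to singular values. Let $\nu$ be the probability measure on $\mathcal F$ that is invariant under $O(d_1)\times O(d_2)$, and put
\[
\Omega_p(g)=\int w(g,\xi)^p\,d\nu(\xi),\qquad
d\nu_{g,p}=\frac{w(g,\cdot)^p}{\Omega_p(g)}\,d\nu .
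\]

\begin{lemma}\label{lem:potential}
There are $p_0,c,C>0$ such that, for all $g\in G$ and $0<p\le p_0$,
\[
\Omega_p(g)\ge c\Big(\frac{\sigma_{k+1}(g)}{\sigma_k(g)}\Big)^p,\qquad
\Big\|\frac{d\nu_{g,p}}{d\nu}\Big\|_{L^2(\nu)}\le C .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:group}(iii), the top right singular vectors of $g$ define a flag $\xi^g\in\mathcal F$. Let $\kappa_j(\xi)$ be the product of the cosines of the principal angles between $\xi_j$ and $\xi^g_j$, with $\kappa_0=1$. The singular value decomposition of the $j$-th exterior power of $g$ gives
\[
\kappa_j\,\sigma_1(g)\cdots\sigma_j(g)\le|g|_{\xi_j}\le\sigma_1(g)\cdots\sigma_j(g).
\]
Therefore
\[
\kappa_{k-1}\kappa_{k+1}\le w(g,\xi)\,\frac{\sigma_k(g)}{\sigma_{k+1}(g)}\le\kappa_k^{-2}.
\]
By transitivity, the joint law of the $\kappa_j$ under $\nu$ does not depend on $g$. The left side lies in $[0,1]$ and has positive mean, which gives the first claim for $p\le1$. The isotropic $k$-planes form a compact analytic manifold, which is connected because $k<d_*$. The function $\kappa_k^2$ is real analytic and not identically zero on it, so it has a finite negative moment. This gives the second claim for small $p_0$.
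\end{proof}

Two effects can now be combined. Below rank $k$, the ratio $\sigma_{k+1}/\sigma_k$ tends to decrease. At rank $k$ it may increase, but then training stops with positive probability. Both effects reduce the expected value of a small power of the ratio over the paths that have not stopped.

\begin{lemma}\label{lem:contraction}
There are $K,R\ge1$ and an integer $T\geq1$ such that the following holds for all sufficiently small $p>0$ and all $0<\varepsilon\le p$. Put
\[
\mathcal V(g)=\Omega_p(g)\,F(\varepsilon g\bar\theta)^{Kp}.
\]
Let $g\in G$ and $\theta=\varepsilon g\bar\theta$ satisfy $L(\theta)>\delta$ and $\sigma_{k+1}(\varepsilon g)\le p$. Let $s(\theta)=1$ if $F(\theta)>R$, and $s(\theta)=T$ otherwise. Then, with $s=s(\theta)$,
\[
\E_\theta[\mathcal V(\Phi_sg);\,s<\tau]\le(1-p)\,\mathcal V(g).
\]
\end{lemma}
\begin{proof}
Define $\Delta_s(\xi)=\log w(\Phi_s,\xi)+K\log\big(F(\theta_s)/F(\theta)\big)$. Then $|\Delta_s|\le CK(1+\log\|\Phi_s\|)$, so all exponential moments of $\Delta_s$ are bounded uniformly in $\theta$ and $\xi$. By \eqref{eq:w} and $e^x\le1+x+x^2e^{|x|}$,
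\begin{align}
\frac{\E_\theta[\mathcal V(\Phi_sg);\,s<\tau]}{\mathcal V(g)}
&=\int\E_\theta\big[e^{p\Delta_s(g\xi)};\,s<\tau\big]\,d\nu_{g,p}(\xi)\notag\\
&\le\PP_\theta(s<\tau)+p\int\E_\theta[\Delta_s(g\xi);\,s<\tau]\,d\nu_{g,p}(\xi)+C_{K,s}\,p^2.\label{eq:expand}
\end{align}

\emph{Large parameters.}
By Lemma~\ref{lem:diffusion}(iii), there are $R$ and $c_1>0$ such that $\E_\theta[F(\theta_1);1<\tau]\le(1-c_1)F(\theta)$ whenever $\theta\in\mathcal B$ and $F(\theta)>R$. Let $C_1$ be a uniform bound on $\E_\theta|\log w(\Phi_1,\xi)|$, and choose $K\ge1$ with $Kc_1\ge C_1+2$. Write $q=\PP_\theta(1<\tau)$ and use $\log x\le x-1$. If $pK\le1$, then \eqref{eq:expand} is at most
\[
q+pC_1+pK(1-c_1-q)+Cp^2\le1-2p+Cp^2 .
\]
This is at most $1-p$ for small $p$.

\emph{Bounded parameters.}
On $\mathcal Z\cap\{F\le R\}$, Lemma~\ref{lem:diffusion}(iii) gives $\E_\theta\log F(\theta_s)\le\log(R+C)$ for all $s$. By Lemma~\ref{lem:gap}, we can therefore choose $T$ with
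\begin{equation}\label{eq:negative}
\E_\theta\Delta_T(\xi)\le-2\qquad\text{for all }(\theta,\xi)\in\mathcal Z\text{ with }F(\theta)\le R .
\end{equation}
Suppose that the conclusion fails for a sequence $p_n\to0$, with corresponding $\varepsilon_n$, $g_n$ and $\theta^{n}=\varepsilon_ng_n\bar\theta$ satisfying $F(\theta^n)\le R$. By Lemma~\ref{lem:group}(iii), we may assume that $\varepsilon_ng_n\to M$. Then $\rank M\le k$ and $M^\top JM=MJM^\top=0$. So the row and column spaces of $M$ are isotropic. By (A3), the limit $\theta=M\bar\theta$ has the same range as $M$.

If $\rank M=k$, then Lemmas~\ref{lem:reach}(i) and~\ref{lem:diffusion}(i) give $\limsup_n\PP_{\theta^n}(T<\tau)<1$. The other terms in \eqref{eq:expand} tend to zero. This is a contradiction.

Now let $\rank M<k$. The row space of $M$ is contained in an isotropic $(k-1)$-plane, and $M$ maps that plane onto $\range M$. By analyticity and connectedness, $M\xi_{k-1}=\range M$ for $\nu$-almost every $\xi$. For $x\in\xi_{k-1}$, the vectors $\varepsilon_ng_nx\in g_n\xi_{k-1}$ converge to $Mx$. Hence, for almost every $\xi$, all limit points of $(\theta^n,g_n\xi)$ lie in $\mathcal Z\cap\{F\le R\}$. The function $(\theta,\xi)\mapsto\E_\theta\Delta_T(\xi)$ is bounded and continuous, so \eqref{eq:negative} implies
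\[
\big(\E_{\theta^n}\Delta_T(g_n\xi)+2\big)^+\longrightarrow0\quad\text{in }L^2(\nu).
\]
Also $\PP_{\theta^n}(\tau\le T)\to0$, because the limiting path has $L\ge\ell_{k-1}>\delta$. By the $L^2$ bound in Lemma~\ref{lem:potential}, the integral in \eqref{eq:expand} is at most $-2+o(1)$. Thus \eqref{eq:expand} is at most $1-(2-o(1))p_n$, which is again a contradiction.
\end{proof}

We can now identify the implicit bias.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\rho$ be admissible. Let $y\in\R^m$ be arbitrary, let $\delta\in(\ell_{d_*},\ell_0)$ be different from all $\ell_j$, and put
\[
k=\min\{\rank X:\ \ell(X)\le\delta\}.
\]
Let $\tau$ be the first time at which the flow \eqref{eq:sgf} has loss at most $\delta$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, $\tau$ is almost surely finite and
\[
\PP\big(\sigma_{k+1}(X(\theta_t))\le\varepsilon^c\ \text{ for all }t\le\tau\big)\ge1-\varepsilon^c .
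\]
If $k<d_*$, the same bound holds for $\sigma_{k+1}(\theta_t)$.
\end{theorem}
\begin{proof}
The hypotheses give \eqref{eq:delta}, so $\tau$ is finite by Lemma~\ref{lem:reach}. We may assume $k<d_*$. Fix $p$ as in Lemma~\ref{lem:contraction}, and work in the new clock. Put $s_0=0$, $s_{n+1}=s_n+s(\theta_{s_n})$ and $g_n=\Phi_{s_n}$. Let $n_*$ be the first $n$ for which $s_n\ge\tau$ or $\sigma_{k+1}(\varepsilon g_n)>p$. By Lemma~\ref{lem:contraction} and the strong Markov property,
\[
\E[\mathcal V(g_n);\,n<n_*]\le(1-p)^n\,\mathcal V(I)\le C(1-p)^n .
\]
Lemma~\ref{lem:group}(iii) gives $\sigma_k(\varepsilon g)\le CF(\varepsilon g\bar\theta)^K$. With Lemma~\ref{lem:potential}, this yields $\sigma_{k+1}(\varepsilon g)^p\le C\mathcal V(g)$. Using $\sigma_{k+1}(hg)\le\|h\|\sigma_{k+1}(g)$ and Lemma~\ref{lem:diffusion}(i), we obtain
\[
\E\Big[\sup_{s_n\le s\le s_{n+1}}\sigma_{k+1}(\varepsilon\Phi_s)^p;\ n<n_*\Big]\le C(1-p)^n .
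\]
Since $s_{n+1}\le(n+1)T$, Lemma~\ref{lem:diffusion}(i) also bounds the left side by $C\varepsilon^pe^{Cn}$. Summing over $n$ gives
\[
\E\sup_{s\le s_{n_*}}\sigma_{k+1}(\varepsilon\Phi_s)^p
\le C\sum_{n\ge0}\min\{(1-p)^n,\ \varepsilon^pe^{Cn}\}\le C\varepsilon^{2c_2}
\]
for some $c_2>0$. By Markov's inequality, with probability at least $1-C\varepsilon^{c_2}$ we have $\sigma_{k+1}(\varepsilon\Phi_s)\le\varepsilon^{c_2/p}<p$ for all $s\le s_{n_*}$. On this event, the definition of $n_*$ forces $s_{n_*}\ge\tau$. Finally, $\sigma_{k+1}(\theta_s)\le\|\bar\theta\|\,\sigma_{k+1}(\varepsilon\Phi_s)$. Apply \eqref{eq:sv} and decrease the exponent to absorb the constants.
\end{proof}

Small tolerances give solutions of the exact rank minimization problem.

\begin{corollary}\label{cor:exact}
Assume (A1)--(A3), and let $\rho$ be admissible. Let $y\ne0$ be in the range of $\A$, and let $\mathcal S$ be the set of solutions of
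\[
\min\ \rank X\quad\text{subject to}\quad\A(X)=y .
\]
For every $\alpha>0$ and all sufficiently small $\delta>0$,
\[
\lim_{\varepsilon\to0}\PP\big(\dist(X(\theta_\tau),\mathcal S)\le\alpha\big)=1 .
\]
In particular, fix $X^\star$ of rank $r\ge1$, let $m\ge r(d_1+d_2-r)+1$, and let $y=\A(X^\star)$. Then for almost every $\A$ the conclusion holds with $\mathcal S=\{X^\star\}$.
\end{corollary}
\begin{proof}
Let $k$ be the minimum rank. By Lemma~\ref{lem:infinity}(ii), $\ell_{k-1}>0$, so Theorem~\ref{thm:main} applies with this $k$ to all small $\delta$. With probability tending to one, $X(\theta_\tau)$ is within $o(1)$ of a matrix of rank at most $k$ and loss at most $2\delta$. By Lemma~\ref{lem:infinity}(ii) again, all such matrices are within $\alpha/2$ of $\mathcal S$ if $\delta$ is small.

For the last statement, Lemma~\ref{lem:generic} supplies (A1) and (A2). Uniqueness follows from a known dimension count \cite{enp}. The map $(\A,X)\mapsto\A(X-X^\star)$ is a submersion for $X\in\mathcal M_j\setminus\{X^\star\}$. Since $n_j<m$ for $j\le r$, it has no zeros for almost every $\A$.
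\end{proof}

For generic labels, the limits can also be taken in the customary order: first $t\to\infty$, then $\varepsilon\to0$.

\begin{corollary}\label{cor:limit}
Assume (A1)--(A3) and that $\A$ is onto. For almost every $y$ there is $\eta_1>0$ with the following property. Let $\rho$ be given everywhere by \eqref{eq:rho}, with $0<\eta\le\eta_1$. With probability tending to one as $\varepsilon\to0$, the flow converges to a point $\theta_\infty$ of zero loss, and $\dist(X(\theta_\infty),\mathcal S)\to0$ in probability.
\end{corollary}
\begin{proof}
By Sard's theorem, we may take $y\ne0$ to be a regular value of every $\A|_{\mathcal M_j}$. Then $P_1\theta,\dots,P_m\theta$ are linearly independent wherever $L=0$. By compactness and Lemma~\ref{lem:infinity}(i), there is $\delta_0\in(0,1)$ such that
\[
\|\nabla L\|_F^2\ge c(1+\|\theta\|_F^2)L\qquad\text{on }\mathcal B\cap\{L\le\delta_0\}.
\]
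The terms of $\mathcal LL$ that involve $\rho$ are at most $C\eta(1+\|\theta\|_F^2)L$ on this set. So $\mathcal LL\le-c'L$ there, if $\eta_1\le\eta_0$ is small.

Take $\delta<\delta_0$ small. In the original clock, write $\theta_{\tau+t}=h_t\theta_\tau$ with $h_0=I$, and stop at the first time $t_*$ at which $L=\delta_0$ or $\|h_t\|=2$. Up to that time, $e^{c't}L$ is a supermartingale. Hence $L$ reaches $\delta_0$ with probability at most $\delta/\delta_0$, and
\[
\E\int_0^{t_*}L\,dt\le C\delta,\qquad\E\int_0^{t_*}\sqrt L\,dt\le C\sqrt\delta .
\]
By \eqref{eq:gen}, the drift and diffusion coefficients of $h_t$ are $O(\sqrt L)$ before $t_*$. Doob's inequality and martingale convergence show that, with probability $1-O(\sqrt\delta)$, we have $t_*=\infty$, $h_t$ converges and $L\to0$. On this event $\sigma_{k+1}(\theta_\infty)\le2\sigma_{k+1}(\theta_\tau)$, where $k$ is the minimum rank. Apply Theorem~\ref{thm:main}, \eqref{eq:sv} and Lemma~\ref{lem:infinity}(ii) as $\varepsilon\to0$. Then let $\delta\to0$.
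\end{proof}

\section{Analysis for Gaussian Measurements without Noise}

In Theorem~\ref{thm:main}, noise lets the flow cross barriers between local minima of the same rank. We now show that for Gaussian measurements, spurious local minima disappear almost as soon as the number of parameters exceeds the number of measurements. In this section $c$ and $C$ are absolute constants.

\begin{lemma}\label{lem:subspace}
Let $E=E_0\oplus E_1\oplus E_2$ be an orthogonal sum, and let $q(x)=\langle x_1,Sx_2\rangle$ with $S\ne0$. The probability that $q\ge0$ on a uniformly random subspace of $E$ of dimension $h$ is at most $2e^{-ch^2}$.
\end{lemma}
\begin{proof}
Span the subspace by the columns of a standard Gaussian matrix with blocks $\mathsf G_0,\mathsf G_1,\mathsf G_2$. In this basis, $2q$ has matrix $\mathsf G_1^\top S\mathsf G_2+\mathsf G_2^\top S^\top\mathsf G_1$. Condition on $\mathsf G_1$. After an orthogonal conjugation, this matrix has the law of $M=D\mathsf G+\mathsf G^\top D$. Here $\mathsf G$ is an $h\times h$ standard Gaussian matrix, and $D=\diag(b_1,\dots,b_h)\neq0$ lists the singular values of $\mathsf G_1^\top S$.

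If $b_j=0<b_i$, then $M_{jj}=0\ne M_{ij}$ almost surely, so $M$ is not positive semidefinite. Otherwise put $M'=D^{-1/2}MD^{-1/2}$. Its entries on and above the diagonal are independent centered Gaussians. Their variances are $4$ on the diagonal and $b_i/b_j+b_j/b_i\ge2$ off it. Thus $M'$ has the law of $\mathsf G+\mathsf G^\top$ plus an independent matrix. Anderson's inequality, that translating a symmetric convex set cannot increase its centered Gaussian measure, gives
\[
\PP(\|M'\|_*\le t)\le\PP(\|\mathsf G+\mathsf G^\top\|_*\le t).
\]
The norm on the right is $2\sqrt h$-Lipschitz in $\mathsf G$. Its mean is at least $2c'h^{3/2}$ for an absolute $c'>0$, because $\|\cdot\|_F^2\le\|\cdot\|_*\|\cdot\|$. For $t=c'h^{3/2}$, Gaussian concentration bounds the last display by $e^{-ch^2}$. Since $\Tr M'\sim N(0,4h)$, we also have $\PP(\Tr M'\ge t)\le e^{-ch^2}$. If $M'\succeq0$, then $\|M'\|_*=\Tr M'$, so one of these two events occurs.
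\end{proof}

\begin{theorem}\label{thm:gauss}
Let $d_*\ge4$, fix any $X^\star\in\R^{d_1\times d_2}$, let the $A_i$ have independent standard Gaussian entries, and put $y=\A(X^\star)$. Let $k\le d_*$ satisfy
\[
h:=k(d_1+d_2-k)-m\ge C\sqrt m .
\]
With probability at least $1-e^{-ch^2}$, the following hold at width $k$. Every critical point of $L$ with positive semidefinite Hessian has zero loss. Noise-free gradient flow converges to an exact fit from almost every initialization.
\end{theorem}
\begin{proof}
Write $n=n_k$. Suppose that $(U,V)$ is such a critical point with residual $\lambda\ne0$. Almost surely $\A^*$ is injective, so $Z=\A^*(\lambda)\ne0$. Criticality means $ZV=0$ and $U^\top Z=0$. The Hessian is the quadratic form
\[
|\A(\dot UV^\top+U\dot V^\top)|^2+2\langle Z,\dot U\dot V^\top\rangle .
\]
If $Ue=0$ for a unit vector $e$, take $\dot U=ue^\top$ and $\dot V=ve^\top$. The first term does not depend on $v$, and the second is $2u^\top Zv$. So the form takes negative values. The same argument applies to $V$. Hence $X=UV^\top$ has rank $k$, and $k<d_*$ because $Z\neq0$.

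Decompose $\T_X$ orthogonally into the spaces
\[
E_0=\{UBV^\top\},\quad E_1=\{\dot UV^\top:U^\top\dot U=0\},\quad E_2=\{U\dot V^\top:V^\top\dot V=0\},
\]
which depend only on $X$. With $X^\dagger$ the pseudoinverse, the Hessian condition implies
\begin{equation}\label{eq:bad}
\langle Z,H_1X^\dagger H_2\rangle\ge0\qquad\text{for all }H=H_0+H_1+H_2\in\T_X\cap\ker\A .
\end{equation}
Also $X-X^\star\notin\T_X$, since $Z\perp\T_X$ and $\langle Z,X-X^\star\rangle=|\lambda|^2$. Thus $(X,\lambda)$ is a critical point of the Gaussian field
\[
f(X,\lambda)=\langle\lambda,\A(X-X^\star)\rangle-\tfrac12|\lambda|^2
\]
on the manifold $\{X\in\mathcal M_k:X-X^\star\notin\T_X\}\times(\R^m\setminus\{0\})$. Call a critical point of $f$ \emph{bad} if it satisfies \eqref{eq:bad}.

The derivative of $f$ in the direction $(H,\mu)$ has random part $\langle\A,\lambda\otimes H+\mu\otimes(X-X^\star)\rangle$. The tensor here vanishes only for $(H,\mu)=0$, so $\nabla f$ is a nondegenerate Gaussian vector at every point. By parametric transversality, all critical points are almost surely nondegenerate. The Kac--Rice formula \cite[Ch.~6]{aw}, which for this finite-dimensional family is the coarea formula, gives
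\begin{equation}\label{eq:kr}
\E\,\#\{\text{bad points}\}=\int\E\big[|\det\nabla^2f|\,\mathbf 1_{\rm bad}\mid\nabla f=0\big]\,p_{\nabla f}(0),
\end{equation}
where $p_{\nabla f}$ is the density of $\nabla f$. Without the indicator, the integral is the expected number of all critical points.

That number is at most $3^n$. Indeed, eliminating $\lambda$ turns these points into nondegenerate critical points of $\ell$ on $\mathcal M_k$. Any finite set of them lies in a chart $(B,V)\mapsto O\binom{I_k}{B}V^\top$ with $O$ orthogonal. In this chart $\ell$ is a quartic in $n$ variables, and B\'ezout's theorem applies to its gradient.

Next fix $(X,\lambda)$, and let $\A'$ be $\A$ followed by projection onto $\lambda^\perp$. The condition $\nabla f=0$ reads
\[
Z\perp\T_X,\qquad\langle Z,X-X^\star\rangle=|\lambda|^2,\qquad\A'(X-X^\star)=0 .
\]
Under it, $Z$ and $\A'$ remain independent. The matrix $Z$ has a density on an affine hyperplane of $\T_X^\perp$ that misses the origin. The rank-deficient elements of $\T_X^\perp$ form a proper algebraic cone, so $\rank Z=d_*-k$ almost surely. The bilinear form in \eqref{eq:bad} then has rank $k(d_*-k)\ge3$. It therefore stays nonzero when each $E_i$ is replaced by $E_i'=E_i\cap(X-X^\star)^\perp$. On $E_0'\oplus E_1'\oplus E_2'$, the map $\A'$ is still standard Gaussian. Its kernel is a uniformly random subspace of dimension at least $(n-3)-(m-1)=h-2$, contained in $\T_X\cap\ker\A$. By Lemma~\ref{lem:subspace},
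\[
\PP(\text{bad}\mid\nabla f=0)\le2e^{-c(h-2)^2}.
\]

A polynomial $\psi$ of degree at most $j$ in Gaussian variables satisfies $\|\psi\|_{L^4}\le3^{j/2}\|\psi\|_{L^2}$ \cite[Ch.~5]{janson}. By H\"older's inequality, $\|\psi\|_{L^2}\le3^j\|\psi\|_{L^1}$. Apply this under the conditional law to $\det\nabla^2f$, which has degree at most $n+m$ in $\A$. The Cauchy--Schwarz inequality in \eqref{eq:kr} now gives
\[
\E\,\#\{\text{bad points}\}\le3^{n+m}\cdot\sqrt2\,e^{-c(h-2)^2/2}\cdot3^n .
\]
Since $n=m+h$ and $h\ge C\sqrt m$, the first assertion follows for large $C$, with a smaller $c$.

Finally, (A2) holds almost surely. By \eqref{eq:length}, every trajectory of gradient flow has finite length outside a large ball, so it is bounded. It converges to a critical point by \L ojasiewicz's theorem. By the center-stable manifold theorem, the initializations whose limit has a negative Hessian eigenvalue form a null set. This proves the second assertion.
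\end{proof}

\begin{remark}
Let $m\le d_1d_2$ and $k_0=\min\{j:n_j\ge m\}$. The matrices of rank below $k_0$ have a null image under $\A$. So for almost every $X^\star$, no exact fit has rank below $k_0$, and the threshold in Theorem~\ref{thm:gauss} is optimal up to the term $C\sqrt m$.

Since $n_{j+1}-n_j=N-2j-1$, the theorem applies with $k=k_0+1$ whenever $k_0<d_*$ and $m\le cN^2$. Consider any procedure that increases the width one step at a time and ends each stage at a local minimum, as the greedy procedure of \cite{lll} is designed to do. With high probability, it then reaches an exact fit within one of the minimum rank.
\end{remark}

\section{Summary and future directions}

We have shown that for generic measurements, the implicit bias of stochastic gradient flow on $UV^\top$ with vanishing initialization is rank minimization. The statement holds for all labels, for all but finitely many loss tolerances, and at arbitrarily low noise levels. Non-commutativity, which blocks the nuclear norm analysis, is the reason the flow can search globally at each rank. For Gaussian measurements and generic targets, local search alone already comes close to the minimum rank.

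Several questions remain. Our proof uses the conservation of $U^\top U-V^\top V$, so it does not cover the It\^o version of \eqref{eq:sgf} or discrete stochastic gradient descent. Matrix completion with a connected observation graph satisfies (A1), by the proof of Lemma~\ref{lem:generic}, but in general not (A2). It calls for an analysis at infinity. The non-linear spectral neurons of \cite{chu} also move their factors by elements of $G$, but an extension to them needs a bracket condition for state-dependent vector fields. Finally, it would be valuable to estimate the exponent $c$ in Theorem~\ref{thm:main} when the landscape is benign, as it is in Theorem~\ref{thm:gauss}.

\end{document}
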